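\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ty}{\tilde Y}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\ink}{\hfill$\blacksquare$\par\medskip}
\newcommand{\pf}[1]{\par\noindent{\bf #1:}}

\title{\bf The Exact Order of Error in a Diffusion Model for Stationary Double-ended Queues with Renewal Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

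\begin{abstract}
We consider a double-ended queue with independent renewal arrivals and exponential patience times whose means are of order $n$. Liu, Gong and Kulkarni proved that in heavy traffic its scaled stationary law converges to that of an asymmetric Ornstein--Uhlenbeck process. They assumed that the interarrival times have nondegenerate variances and uniformly integrable squares. Under the same assumptions, with or without heavy traffic, we find the error of the steady state diffusion approximation up to constant factors, for every choice of interarrival laws. Upper and lower bounds are given by one expression in truncated moments, in the Kolmogorov, Wasserstein and polynomially weighted distances. For fixed interarrival laws, convergence can be arbitrarily slow and is never faster than $n^{-1/2}$, and we characterize the laws that attain each polynomial rate. The interchange of limits extends to the moment of order $p>2$ if and only if both interarrival tails are $o(t^{-1-p/2})$. A model with jumps always has Kolmogorov and Wasserstein error $O(n^{-1/2})$.
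\end{abstract}

\section{Introduction}

Sellers and buyers enter a market according to two independent renewal processes. A trader who finds the other side waiting trades at once and leaves. Otherwise the trader waits, and gives up after an exponential time. The number of waiting sellers minus the number of waiting buyers is the length of a double-ended queue. Liu, Gong and Kulkarni \cite{LGK} take the reneging rates to be of order $1/n$ and obtain an asymmetric Ornstein--Uhlenbeck (O-U) process as the heavy traffic limit. They prove that this limit can be interchanged with the steady state limit, assuming little more than finite interarrival variances. They then use the limit to approximate the first two stationary moments, and test it by simulation. In this work we ask how far their theorem can be strengthened: at what rate does it hold, and to which moments does it extend?

Double-ended queues with Poisson arrivals go back to Kashyap \cite{Kashyap}, and impatience was added by Conolly et al.\ \cite{Conolly}. Liu \cite{Liu} extends the diffusion limit of \cite{LGK} to general patience times. For other queues with abandonment, Stein's method has given steady state error bounds when arrivals are Poisson. Braverman, Dai and Feng \cite{BDF} treat the Erlang-A model, Huang and Gurvich \cite{HG} the $M/GI/1+GI$ model, and Wang and Maguluri \cite{WM} the overloaded $M/M/1+M$ model. For renewal arrivals, the closest work is by Braverman and Scully \cite{BS}. They obtain upper bounds in the Wasserstein distance for several systems, including the $G/G/1$ and $G/M/\infty$ queues, assuming three moments. Lee, Ward and Ye \cite{LWY} give sufficient conditions for convergence of the stationary moments of the offered waiting time in the $GI/GI/1+GI$ queue. We know of no earlier steady state result for a queue that gives matching upper and lower error bounds for all interarrival laws with finite variance.

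For sums of independent random variables such results are classical. See Rozovskii \cite{Roz}, Hall \cite{Hall}, and Hall and Barbour \cite{HB}, who use Stein's method. The laws that attain a given polynomial rate were characterized by Ibragimov \cite{Ibr}. Our quantity $\delta_n$ is modelled on this theory. Moments of the queue behave differently from those of independent sums, because a long interarrival time takes a long time to act. For tails of index $\kappa>2$ the critical order turns out to be $2\kappa-2$. The same exponent is known for Birkhoff sums of slowly mixing maps; see Gou\"ezel and Melbourne \cite{GM} and the references there.

Our main contributions, all under Assumption \ref{main}, are (1) the exact order of the error of the diffusion model, whether or not the arrival rates are balanced; (2) for fixed interarrival laws, necessary and sufficient conditions for each polynomial rate, and examples with arbitrarily slow convergence; (3) a necessary and sufficient condition for convergence of each moment, which shows that the order two used in \cite{LGK} is the largest that their assumptions allow; (4) a model with jumps whose Kolmogorov and Wasserstein errors are always $O(n^{-1/2})$.

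The proofs start from the stationary equation of the queue length compensated by residual times, together with Palm inversion, as in \cite{BS}. Truncating the residual times is a device from \cite{BDM}, and the use of a concentration inequality for the Kolmogorov distance follows \cite[Chapter 3]{CGS}. The main new step is Lemma \ref{osc}. It compares arrival epochs with time averages to within $O(n^{-1/2})$, even for test functions that only have bounded variation, using just two moments. The remaining error is explicit enough to be bounded from both sides.

The paper is arranged as follows. Section \ref{sec:MF} defines the queue and the diffusion model. Section \ref{sec:R} states the results, Section \ref{sec:E} gives examples, and Section \ref{sec:X} lists open questions. All proofs are in Appendix A. Numbered statements of \cite{LGK} refer to its arXiv version.

We use the following notation. Write $x^\pm=\max\{\pm x,0\}$ and $x\wedge y=\min\{x,y\}$. The symbols $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $x_n\asymp y_n$ if $cy_n\le x_n\le Cy_n$ for all large $n$. For random variables $Y,Z$ with distribution functions $F_Y,F_Z$, and for $p\ge1$, let
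\[
\dK(Y,Z)=\sup_y|F_Y(y)-F_Z(y)|,\qquad d_p(Y,Z)=\int_\RR(1+|y|)^{p-1}|F_Y(y)-F_Z(y)|\,dy .
\]
Thus $\dK$ is the Kolmogorov distance, $d_1$ is the Wasserstein distance, and $\big|\E|Y|^p-\E|Z|^p\big|\le p\,d_p(Y,Z)$.

\section{Model formulation}\label{sec:MF}

In the $n$-th system, the interarrival times of sellers are distributed as $U^n$, with mean $1/\alpha^n$ and standard deviation $\sigma^n$. Those of buyers are distributed as $V^n$, with mean $1/\beta^n$ and standard deviation $\varsigma^n$. Waiting sellers and buyers renege at rates $\theta^n$ and $\gamma^n$. Put
\[
r^n(x)=\theta^nx^+-\gamma^nx^- .
\]
The queue length $X^n$ increases by one when a seller arrives, decreases by one when a buyer arrives, and moves one step towards zero at rate $|r^n(X^n)|$. Throughout the paper we make the following assumption, which is Assumption 4.1 of \cite{LGK} together with their conditions (4.1) and (4.2).

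\begin{assumption}\label{main}\hfill
\begin{enumerate}
\item[\rm(i)] Each of $\alpha^n,\beta^n,\sigma^n,\varsigma^n,n\theta^n,n\gamma^n$ converges to a limit in $(0,\infty)$.
\item[\rm(ii)] $U^n,V^n>0$ almost surely, and $\{(U^n)^2\}$ and $\{(V^n)^2\}$ are uniformly integrable.
\end{enumerate}
\end{assumption}

The heavy traffic condition of \cite{LGK} is that $\sqrt n(\alpha^n-\beta^n)$ converges. We do not require it.

Let $R^n_s(t)$ and $R^n_b(t)$ be the times from $t$ to the next seller and the next buyer, taken right continuous. Then $(X^n,R^n_s,R^n_b)$ is a Markov process.

\begin{lemma}\label{steady}
The process $(X^n,R^n_s,R^n_b)$ has exactly one stationary distribution under which the two arrival processes are independent. Under it, $X^n$ has finite moments of all orders. If $U^n$ or $V^n$ is nonlattice, there is no other stationary distribution.
\end{lemma}

We always work with this stationary version. Let $x^n_*$ be the fluid equilibrium, that is, the solution of $r^n(x_*^n)=\alpha^n-\beta^n$, and set
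\[
Y^n=\frac{X^n(0)-x^n_*}{\sqrt n}.
\]
The diffusion model is the asymmetric O-U process $dZ=\mu^n(Z)\,dt+\sqrt{2a^n}\,dW$, where
\begin{equation}\label{coef}
\mu^n(y)=\sqrt n\big[\alpha^n-\beta^n-r^n(x^n_*+\sqrt n\,y)\big],\qquad
2a^n=(\alpha^n)^3(\sigma^n)^2+(\beta^n)^3(\varsigma^n)^2+|\alpha^n-\beta^n| .
\end{equation}
The drift vanishes at zero and has two linear pieces, with slopes $-n\theta^n$ and $-n\gamma^n$. Let $Z^n$ have the stationary density of this process,
\[
\psi^n(y)\propto\exp\Big\{\frac1{a^n}\int_0^y\mu^n(u)\,du\Big\}.
\]
Suppose that the interarrival laws do not depend on $n$ and have equal means, and that $n\theta^n$ and $n\gamma^n$ are constant. Then $Y^n=X^n(0)/\sqrt n$, and $\psi^n$ is exactly the limit density in Theorem 4.5 of \cite{LGK}. Remark \ref{compare} discusses the general case.

\section{The error of the diffusion model}\label{sec:R}

\subsection{Matching upper and lower bounds}

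Dropping the superscript $n$ from $U,V,\alpha,\beta$, define
\begin{align}
\delta_n&=\E\Big[U^2\Big(1\wedge\frac{U^2}n\Big)\Big]+\E\Big[V^2\Big(1\wedge\frac{V^2}n\Big)\Big]
+\frac{\big|\beta^4\E[V^3;V\le\sqrt n]-\alpha^4\E[U^3;U\le\sqrt n]\big|}{\sqrt n},\label{delta}\\
\tau_{n,p}&=n^{1-p/2}\Big(\E\big[U(U\wedge n)^{p-1};U>\sqrt n\big]+\E\big[V(V\wedge n)^{p-1};V>\sqrt n\big]\Big).\label{tau}
\end{align}
Uniform integrability gives $\delta_n\to0$. Also $\tau_{n,p}\le\tau_{n,2}\le\delta_n$ for $1\le p\le2$. The following is our main result.

\begin{theorem}\label{exact}
Under Assumption \ref{main},
\[
\dK(Y^n,Z^n)\asymp d_1(Y^n,Z^n)\asymp n^{-1/2}+\delta_n,
\]
and for every $p\ge1$,
\[
d_p(Y^n,Z^n)\asymp n^{-1/2}+\delta_n+\tau_{n,p}.
\]
\end{theorem}

The constants depend only on $p$, on upper and lower bounds for the six parameters in Assumption \ref{main}(i), and on the modulus of uniform integrability in (ii). In the last term of \eqref{delta} the two sides of the market can cancel each other. In the other terms they cannot.

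\begin{corollary}\label{rates}
Suppose that the laws of $U$ and $V$ do not depend on $n$. Put $G(t)=\PP(U>t)+\PP(V>t)$, and let $d$ be $\dK$ or $d_1$.
\begin{enumerate}
\item[\rm(i)] For $0<\lambda<1$, we have $d(Y^n,Z^n)=O(n^{-\lambda/2})$ if and only if $G(t)=O(t^{-2-\lambda})$.
\item[\rm(ii)] The error is never $o(n^{-1/2})$. It is $O(n^{-1/2})$ if and only if
\[
G(t)=O(t^{-3})\quad\text{and}\quad\sup_t\big|\beta^4\E[V^3;V\le t]-\alpha^4\E[U^3;U\le t]\big|<\infty .
\]
\item[\rm(iii)] For every positive sequence $s_n\to0$ there is a common law for $U$ and $V$, with finite positive variance, such that $d(Y^n,Z^n)/s_n\to\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{two}
Slow convergence cannot be cured by any other approximation that uses only the means and variances. Given fixed laws of $U,V$, let $\check Y^n$ come from the queue with gamma interarrival times of the same means and variances. The two queues share $Z^n$, and $d(\check Y^n,Z^n)\le Cn^{-1/2}$ for $d=\dK,d_1$. Hence $d(Y^n,\check Y^n)\ge c\delta_n-Cn^{-1/2}$. Any common approximation is off by at least half of this for one of the two queues.
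\end{remark}

\subsection{Interchange of limits for moments}

Each $Y^n$ has all moments, and the moments of $Z^n$ are bounded in $n$. They need not be close.

\begin{theorem}\label{moments}
Let Assumption \ref{main} hold.
\begin{enumerate}
\item[\rm(i)] If $1\le p\le2$, then $\E|Y^n|^p-\E|Z^n|^p\to0$.
\item[\rm(ii)] If $p>2$, then $1+\E|Y^n|^p\asymp1+\tau_{n,p}$. Along any subsequence, $\E|Y^n|^p-\E|Z^n|^p\to0$ if and only if $\tau_{n,p}\to0$.
\item[\rm(iii)] Let $p>2$, and suppose that $U^n=u/\alpha^n$ and $V^n=v/\beta^n$ for fixed random variables $u,v$. Then $\E|Y^n|^p-\E|Z^n|^p\to0$ if and only if
\[
\PP(u>t)+\PP(v>t)=o(t^{-1-p/2}),
\]
and $\E|Y^n|^p$ is bounded if and only if the same holds with $O$ in place of $o$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{compare}\hfill
\begin{itemize}
\item[(i)] In heavy traffic, Model I of \cite[Appendix B.1]{LGK}, centered and scaled, is \eqref{coef} without the term $|\alpha^n-\beta^n|=O(n^{-1/2})$. Dropping this term moves $\psi^n$ by $O(n^{-1/2})$ in each of our distances. The lattice bound \eqref{lattice} holds for both densities, so Theorem \ref{exact} holds for Model I as well.
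\item[(ii)] In heavy traffic, $x^n_*/\sqrt n$ and $Z^n$ converge. By uniform integrability, the conditions in Theorem \ref{moments} then also decide whether $\E|X^n(0)/\sqrt n|^p$ tends to the corresponding moment of the limit in \cite[Theorem 4.5]{LGK}.
\item[(iii)] If $\lim\alpha^n\ne\lim\beta^n$, the kink of $\mu^n$ moves off to infinity, and Theorem \ref{exact} shows that $Y^n$ has a normal limit. When also $\lim n\theta^n\ne\lim n\gamma^n$, the two-piece density in \cite[Theorem 4.4(i)]{LGK} is therefore not the limit of the centered stationary laws. This is why we use \eqref{coef} in both regimes.
\end{itemize}
\end{remark}

\subsection{A model with jumps}

The term $\delta_n$ is entirely due to replacing the arrival noise by a Brownian motion. Let $\Lambda^n$ be the mean zero compound Poisson process that has jumps distributed as $(1-\alpha^nU^n)/\sqrt n$ at rate $n\alpha^n$, and jumps distributed as $(\beta^nV^n-1)/\sqrt n$ at rate $n\beta^n$. With $W$ independent of $\Lambda^n$, consider
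\begin{equation}\label{jump}
dZ=\mu^n(Z)\,dt+\sqrt{|\alpha^n-\beta^n|}\,dW+d\Lambda^n .
\end{equation}

\begin{theorem}\label{levy}
Under Assumption \ref{main}, equation \eqref{jump} has a unique stationary law. If $Z_\circ^n$ has this law, then $\dK(Y^n,Z_\circ^n)+d_1(Y^n,Z_\circ^n)=O(n^{-1/2})$.
\end{theorem}

\section{Examples}\label{sec:E}

Take $\alpha^n=\beta^n=1$, $\theta^n=\theta/n$ and $\gamma^n=\gamma/n$, so that $Z^n$ has the limit law of \cite{LGK}. Let $U$ be Pareto with mean one and index $\kappa>2$. Evaluating \eqref{delta} gives the following exact orders for $\dK$ and $d_1$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
Law of $V$ & $2<\kappa<3$ & $\kappa=3$ & $\kappa>3$\\ \hline
Same as $U$ & $n^{1-\kappa/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
Exponential & $n^{1-\kappa/2}$ & $n^{-1/2}\log n$ & $n^{-1/2}$\\ \hline
\end{tabular}
\end{center}
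In both rows $\tau_{n,p}\asymp n^{1+p/2-\kappa}$ for $p>\kappa$. We draw three conclusions.
\begin{itemize}
\item A finite third moment is not necessary for the best rate. At $\kappa=3$, making the buyers Poisson worsens the rate, because it destroys the cancellation in \eqref{delta}.
\item The $p$-th absolute moment converges to its diffusion value for $1\le p<2\kappa-2$. At $p=2\kappa-2$ it is bounded but stays away from that value for large $n$. For larger $p$ it grows like $n^{1+p/2-\kappa}$. Since $\kappa$ can be arbitrarily close to $2$, Theorem \ref{moments}(i) does not extend to any $p>2$.
\item When both laws have index $3$, the distribution functions converge at the best possible rate. Yet the fourth moment does not converge to its diffusion value, and the fifth absolute moment grows like $\sqrt n$.
\end{itemize}

\section{Extensions}\label{sec:X}

We leave two questions open.
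\begin{itemize}
\item[1.] Our constants need the ratio $\theta^n/\gamma^n$ to stay bounded above and below. When it does not, a reflecting boundary appears, and we do not know whether \eqref{delta} still gives the error.
\item[2.] The truncation at $n$ in \eqref{tau} arises because reneging limits the queue that one long gap can build. For general patience times, as in \cite{Liu}, we expect the integrated tail of the patience distribution to take its place.
\end{itemize}

\appendix
\section{Proofs}

We drop the index $n$, except in $\theta^n$ and $\gamma^n$. Outside the proof of Lemma \ref{steady}, $n$ is taken to be large. Time in the queue is not rescaled. Put
\[
\eps=n^{-1/2},\qquad Y(t)=\eps(X(t)-x_*),\qquad \rho(t)=\eps(t\wedge n),\qquad M_q=\E(1+|Y|)^q .
\]
A process written without a time argument is evaluated at time $0$. We have $|x_*|\le Cn$, $-C\le\mu'\le-c$, $c\le a\le C$, and
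\[
r(X)=\alpha-\beta-\eps\mu(Y),\qquad
\tau_p=\sqrt n\,\E[U\rho(U)^{p-1};U>\sqrt n]+\sqrt n\,\E[V\rho(V)^{p-1};V>\sqrt n].
\]
Replacing $X$ by $-X$ exchanges sellers and buyers, so we often treat one side only.

\subsection{The steady state and first estimates}

Since $\E U\ge c$ and $\E U^2\le C$, we have $\PP(U>c)\ge c$, and likewise for $V$. So, from any initial state, the number of arrivals in an interval of length $t$ has $L^q$ norm at most $C(1+t)$, for each fixed $q\ge1$. Also, a sum of independent indicators with mean $\lambda$ has $L^q$ norm at most $C(1+\lambda)$.

Let $Q(t)$ count the traders who have arrived by time $t$ and whose patience time has not run out, whether or not they have been matched. Conditioning on the arrivals and grouping them into unit intervals gives
\begin{equation}\label{Q}
\|Q(t)\|_q\le C\Big(1+\sum_{k\ge0}e^{-ck/n}\Big)\le Cn .
\end{equation}

\pf{Proof of Lemma \ref{steady}} Given the arrival epochs, $X$ is a Markov chain. Couple two copies with the same arrivals as follows. If they have the same sign, let them renege together at the smaller of their two rates. All other renegings occur separately. The distance $D$ between the copies never increases, and it decreases by one at rate at least $(\theta^n\wedge\gamma^n)D$.

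Take independent stationary renewal processes on $\RR$. A queue started empty satisfies $|X|\le Q$. Hence copies started empty at times $-T'<-T$ differ somewhere on $[t,\infty)$ with probability at most $Cne^{-c(t+T)/n}$. Letting $T\to\infty$ gives a stationary version, which has all moments by \eqref{Q}. The same coupling shows that a stationary distribution is determined by its $(R_s,R_b)$-marginal. Each of $R_s,R_b$ must have its equilibrium law, so the first assertion follows.

If $U$ is nonlattice, then $R_s(t)$ converges in law to its equilibrium distribution from every initial value \cite[Chapter V]{Asm}. Since $R_s(t)$ and $R_b(t)$ are independent given their initial values, they are independent under any stationary distribution. \ink

Let $\PP_s,\PP_b$ be the Palm probabilities at seller and buyer arrivals, and write $Y_-=Y(0-)$. Under $\PP_s$, the next interarrival time $U=R_s(0)$ is independent of $(X(0-),R_b(0))$, and the buyers still form a stationary renewal process. We use the standard identities \cite[Chapter 1]{BB}
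\begin{equation}\label{palm}
\alpha\,\E_sH(0)=\E\sum_{\text{seller arrivals }t\in(0,1]}H(t),\qquad \E H(0)=\alpha\,\E_s\int_0^UH(t)\,dt,
\end{equation}
for $H$ jointly stationary with the system and nonnegative or integrable. The second is the inversion formula.

\begin{lemma}\label{first}
For $q\ge0$, $t\ge0$ and $i\in\{s,b\}$,
\begin{gather}
\E_i(1+|Y_-|)^q\le CM_q,\qquad \E_i(1+|Y(t)|)^q\le CM_{q+1},\label{palmmom}\\
\E_s\big[(1+|Y(t)|)^q\,\big|\,U\big]\le C\big(M_q+\rho(U)^q\big)\quad\text{on }\{t<U\}.\label{gap}
\end{gather}
\end{lemma}

\pf{Proof} Condition on the state at time $0$. The number of renegings in $(0,t]$ is at most the number of arrivals plus the number of initial traders whose patience runs out by $t$. The latter is binomial with mean at most $C|X(0)|t/n\le Ct(1+\eps|Y(0)|)$. So, for $q\ge1$,
\begin{equation}\label{move}
\Big\|\sup_{u\le t}|Y(u)-Y(0)|\Big\|_q\le C\eps(1+t)(1+\eps|Y(0)|).
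\end{equation}
Use this for $t\le n$. For $t>n$ use $|X(t)|\le|X(0)|+Q(t)$ and \eqref{Q}, counting only arrivals after time $0$. In both cases
\begin{equation}\label{move2}
\|Y(t)\|_q\le C(1+|Y(0)|+\rho(t)).
\end{equation}
Jensen's inequality extends both bounds to $0<q<1$.

Let $N$ be the number of arrivals in $(0,1]$, and let $S_t=\sup_{[t,t+1]}(1+|Y(\cdot)|)$. By \eqref{palm}, the two left sides in \eqref{palmmom} are at most $C\E[NS_0^q]$ and $C\E[NS_t^q]$. The first is at most $CM_q$ by the conditional Cauchy--Schwarz inequality and \eqref{move}. The second is at most $C(\E N^{q+1}+\E S_0^{q+1})\le CM_{q+1}$ by stationarity. Finally, \eqref{gap} follows from \eqref{move2}, \eqref{palmmom} and the independence of $U$ and $Y(0)$. \ink

\subsection{The stationary equation}

We treat all distances together. Fix $d=d_p$ or $d=\dK$, and in the second case put $p=1$. Let $w(y)=(1+|y|)^{p-1}$. For locally absolutely continuous $h$, put
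\[
[h]=\operatorname*{ess\,sup}_y\frac{|h'(y)|}{w(y)}\ \text{ if }d=d_p,\qquad [h]=\int_\RR|h'(y)|\,dy\ \text{ if }d=\dK .
\]
Integration by parts gives $d(Y,Z)=\sup\{|\E h(Y)-\E h(Z)|:[h]\le1\}$. Define a truncation level $\ell$ and an error scale $\eta$ by
\[
(\ell,\eta)=(\infty,\ \eps)\ \text{ if }p=1,\qquad (\ell,\eta)=(\sqrt n,\ \eps+\delta+\tau_p)\ \text{ if }p>1 .
\]
Let $\alpha_\ell=1/\E(U\wedge\ell)$ and $\beta_\ell=1/\E(V\wedge\ell)$. Then $0\le\alpha_\ell-\alpha\le C\eps\delta$, and the same holds for $\beta_\ell-\beta$. The compensated queue length is
\[
\ty(t)=Y(t)-\eps\alpha_\ell(R_s(t)\wedge\ell)+\eps\beta_\ell(R_b(t)\wedge\ell),\qquad \ty_-=\ty(0-).
\]
At arrivals it jumps by $J_s=\eps(1-\alpha_\ell(U\wedge\ell))$ or $J_b=\eps(\beta_\ell(V\wedge\ell)-1)$. These jumps have mean zero and are independent of $\ty_-$. Define finite measures $\nu_s,\nu_b$ and $\nu=\nu_s+\nu_b$ by
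\[
\int\phi\,d\nu_s=n\alpha\,\E\Big[J_s^2\int_0^1(1-u)\phi(uJ_s)\,du\Big],\qquad
\int\phi\,d\nu_b=n\beta\,\E\Big[J_b^2\int_0^1(1-u)\phi(uJ_b)\,du\Big].
\]
If $p>1$, then $|Y-\ty|\le C$ and $\nu$ is supported in $[-C,C]$. If $p=1$, then $w\equiv1$. In either case $w$ is comparable to $w(Y)$ between $Y$ and $\ty$, and
\begin{equation}\label{shift}
[h(\cdot+z)]\le C[h]\quad\text{for }z\in\operatorname{supp}\nu .
\end{equation}

\begin{lemma}\label{nu}
Let $A_1=\int\sin z\,\nu(dz)$ and $A_2=\int(1\wedge z^2)\,\nu(dz)$.
\begin{enumerate}
\item[\rm(i)] $\nu(\RR)+\frac12|\alpha-\beta|-a$ is $O(\delta)$, and it is zero if $\ell=\infty$.
\item[\rm(ii)] $\nu(|z|>L\eps)\to0$ as $L\to\infty$, uniformly in $n$.
\item[\rm(iii)] $|A_1|+A_2\le C(\eps+\delta)$.
\item[\rm(iv)] If $\ell=\infty$, then $\delta\le C(\eps+|A_1|+A_2)$, and $\nu_i([-\eps,\eps])\ge c$ for $i=s,b$.
\end{enumerate}
\end{lemma}

\pf{Proof} For (i), compare $2\nu_s(\RR)=\alpha(\alpha_\ell^2\E(U\wedge\ell)^2-1)$ with $\alpha^3\sigma^2=\alpha(\alpha^2\E U^2-1)$. For (ii), note that $\nu_s(|z|>L\eps)\le C\E[U^2;U>cL]$ when $L\ge1$.

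Write \eqref{delta} as $\delta=\delta'+|\delta''|$, where $\delta''$ is the last term without the absolute value. The event $U>\sqrt n$ contributes $O(\delta')$ to $A_1$ and $A_2$. On its complement $|J_s|\le C\eps(1+U)$, so $n\E[J_s^4;U\le\sqrt n]\le C(\eps^2+\delta')$. Hence $A_2\le C(\eps+\delta')$. Since $\sin z=z+O(z^2)$, we also get
\begin{align*}
\int\sin z\,\nu_s(dz)&=\frac{\alpha\eps}6\E[(1-\alpha_\ell U)^3;U\le\sqrt n]+O(\eps+\delta')\\
&=-\frac{\alpha^4\eps}6\E[U^3;U\le\sqrt n]+O(\eps+\delta').
\end{align*}
The last step uses $\alpha_\ell-\alpha\le C\eps$ and $\eps\E[U^3;U\le\sqrt n]\le\E U^2$. Thus $A_1=\delta''/6+O(\eps+\delta')$, which proves (iii).

Let $\ell=\infty$. We have $1\wedge(uJ_s)^2\ge u^2(1\wedge J_s^2)$, and $|J_s|\ge\eps\alpha U/2$ when $U\ge2/\alpha$. So $\delta'\le C(A_2+\eps^2)$, and the first claim in (iv) follows. Finally,
\[
2\nu_s([-\eps,\eps])\ge\alpha\big(\E(1-\alpha U)^+\big)^2=\tfrac14\alpha\big(\E|1-\alpha U|\big)^2 .
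\]
This is at least $c$, because $(1-\alpha U)^2$ is uniformly integrable and has mean at least $c$. \ink

Define
\begin{align*}
\zeta&=\sqrt n\big(\alpha_\ell1_{\{R_s\le\ell\}}-\alpha\big)-\sqrt n\big(\beta_\ell1_{\{R_b\le\ell\}}-\beta\big),\\
S(\phi)&=\sum_{i=s,b}\int\E_i\phi(\ty_-+z)\,\nu_i(dz)+\E\Big[|r(X)|\int_0^1(1-u)\,\phi(\ty-u\eps\operatorname{sgn}X)\,du\Big].
\end{align*}
If $\ell=\infty$, then $\zeta=0$. If $\ell=\sqrt n$, then
\begin{equation}\label{zeta}
\zeta=\sqrt n\,\beta_\ell1_{\{R_b>\ell\}}-\sqrt n\,\alpha_\ell1_{\{R_s>\ell\}}+O(\delta).
\end{equation}

\begin{lemma}\label{barlemma}
Let $g\in C^1(\RR)$. Suppose that $g$ and $g'$ are bounded if $\ell=\infty$, and have polynomial growth if $\ell=\sqrt n$. Then
\begin{equation}\label{bar}
\E\big[(\mu(Y)+\zeta)g(\ty)\big]+S(g')=0 .
\end{equation}
\end{lemma}

\pf{Proof} Let $f'=g$. Independent stationary arrival processes almost surely have no common point, so jumps occur one at a time. Decompose $f(\ty(1))-f(\ty(0))$ into its continuous part and its jumps, and take expectations using \eqref{palm}:
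\begin{align*}
0={}&\eps\,\E\big[(\alpha_\ell1_{\{R_s\le\ell\}}-\beta_\ell1_{\{R_b\le\ell\}})g(\ty)\big]
+\E\big[|r(X)|\big(f(\ty-\eps\operatorname{sgn}X)-f(\ty)\big)\big]\\
&+\alpha\,\E_s\big[f(\ty_-+J_s)-f(\ty_-)\big]+\beta\,\E_b\big[f(\ty_-+J_b)-f(\ty_-)\big].
\end{align*}
All terms are integrable, because $Y$ has all moments and $\E R_s=\alpha\E U^2/2$ and $\E R_b$ are finite. Multiply by $n$ and use $f(y+z)-f(y)=zg(y)+z^2\int_0^1(1-u)g'(y+uz)\,du$. The terms linear in $J_s,J_b$ have mean zero, and \eqref{bar} remains. \ink

\begin{lemma}\label{apriori}
For every $p\ge1$ we have $M_p\le C(1+\tau_p)$. Moreover,
\begin{equation}\label{small}
\E[|\zeta|w(Y)]\le C\eta,\qquad \E[|Y-\ty|w(Y)]+\eps M_p\le C\eps(1+\tau_p)\le C\eta .
\end{equation}
If $\ell=\infty$, then
\begin{equation}\label{conc}
\PP_i(|\ty_--y|\le x)\le Cx\qquad\text{for }y\in\RR,\ x\ge\eps,\ i=s,b .
\end{equation}
\end{lemma}

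\pf{Proof} Let $\ell=\sqrt n$. The inversion formula and \eqref{gap} give
\begin{align}
\sqrt n\,\E[w(Y);R_s>\ell]&\le C\sqrt n\,\E\big[U(M_{p-1}+\rho(U)^{p-1});U>\ell\big]\le C(\delta M_{p-1}+\tau_p),\label{r1}\\
\E[(R_s\wedge\ell)w(Y)]&\le C\,\E\big[(U\wedge\ell)U(M_{p-1}+\rho(U)^{p-1})\big]\le C(M_{p-1}+\tau_p).\label{r2}
\end{align}
For $p\ge2$, take $g(y)=y(1+y^2)^{p/2-1}$ in \eqref{bar}. We have $|S(g')|\le CM_{p-1}$ by \eqref{palmmom}, and
\[
-\mu(Y)g(\ty)\ge c(1+|Y|)^p-C(1+|Y|)^{p-1}.
\]
With \eqref{zeta} and \eqref{r1}, this gives $M_p\le C(M_{p-1}+\tau_p)$. As $M_{p-1}\le M_p^{1-1/p}<\infty$, we get $M_p\le C(1+\tau_p)$. In particular $M_q\le M_2\le C$ for $q\le2$. Now \eqref{small} follows from \eqref{r1} and \eqref{r2} if $p>1$, and from $\zeta=0$ and $\E R_i\le C$ if $p=1$.

For \eqref{conc}, choose a continuous $\phi$ with $1_{[y-2x,y+2x]}\le\phi\le1_{[y-3x,y+3x]}$. Let $g(u)=\int_{-\infty}^u\phi$, so that $0\le g\le6x$. Every term of $S(\phi)$ is nonnegative. By Lemma \ref{nu}(iv) and \eqref{bar},
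\[
c\,\PP_i(|\ty_--y|\le x)\le S(\phi)\le6x\,\E|\mu(Y)|\le Cx .
\]
\ink

\subsection{From arrival epochs to time averages}

For $L\ge1$, let $I_L$ be the interval between $Y$ and $\ty$, enlarged by $L\eps$ at each end. Constants that depend on $L$ are written $C_L$.

\begin{lemma}\label{osc}
If $[\phi]\le1$, then
\[
\E\sup_{x,y\in I_L}|\phi(x)-\phi(y)|\le C_L\eta,\qquad |\E_i\phi(\ty_-)-\E\phi(Y)|\le C\eta\quad(i=s,b).
\]
\end{lemma}

\pf{Proof} Under $\PP_s$, put
\[
O(t)=\sup\big\{|\phi(\ty(t)+z)-\phi(\ty_-)|:\ |z|\le L\eps(1+U\wedge\ell)\big\}.
\]
We claim that
\begin{equation}\label{key}
\E_s\int_0^UO(t)\,dt\le C_L\eta .
\end{equation}
This implies the lemma, as follows. Since $R_s(t)\le U$ on $[0,U)$, the triangle inequality and inversion give
\[
\E\sup_{|z|\le L\eps(1+R_i\wedge\ell)}|\phi(\ty+z)-\phi(\ty)|\le C_L\eta
\]
for $i=s$, and by symmetry for $i=b$. As $|Y-\ty|\le C\eps\max_i(R_i\wedge\ell)$ and $L$ is arbitrary, the first assertion follows. By independence, $\E_s\phi(\ty_-)=\alpha\E_s[U\phi(\ty_-)]$. So inversion and \eqref{key} give $|\E_s\phi(\ty_-)-\E\phi(\ty)|\le C\eta$, and the first assertion lets us replace $\ty$ by $Y$.

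To prove \eqref{key}, we bound the displacement during $[0,U)$ in a way that does not involve $R_b(0)$, which depends on $\ty_-$. Let $V_1,V_2,\dots$ be the buyer interarrival times that follow the first buyer arrival after time $0$. These and $U$ are independent of the state at time $0-$. Put
\[
m=\min\{j:V_1+\dots+V_j>U\}.
\]
At most $m$ buyers arrive in $[0,U)$. Let $B$ be the number of traders present at time $0-$ whose patience runs out by time $U$. For $0\le t<U$ we then have $|X(t)-X(0-)|\le2(1+m)+B$. Also, either $R_b(t)=R_b(0)-t$, or else $R_b(0)\le U$ and $R_b(t)\le\max\{U,V_m\}$. Hence, for $z$ as in $O(t)$,
\begin{equation}\label{D}
|\ty(t)+z-\ty_-|\le C_LD,\qquad D=\eps(1+U+m+B+V_m\wedge\ell).
\end{equation}
Given $U$ and the state at time $0-$, we have
\begin{equation}\label{Dmom}
\|m\|_q\le C(1+U),\qquad \|B\|_q\le C(1+U)(1+|Y_-|),\qquad \E V_m\le\E m/\beta\le C(1+U).
\end{equation}
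The last bound follows from Wald's identity for $V_1+\dots+V_m$.

\smallskip\noindent\emph{The case $d=d_p$.} Here $O(t)\le C_L(Dw(Y_-)+D^p)$. On $\{U\le\ell\}$, \eqref{Dmom} shows that the conditional mean of the right side is at most $C_L\eps(1+U)(1+|Y_-|)^p$. For $p>1$ this uses $\eps(1+U)\le2$ and $\eps(V_m\wedge\ell)\le1$. So this event contributes at most $C_L\eps M_p\E[U(1+U)]\le C_L\eta$ to \eqref{key}.

The event $\{U>\ell\}$ occurs only if $p>1$. On it, $O(t)\le C_L[(1+|Y(t)|)^p+(1+|Y_-|)^p]$. By \eqref{gap} and $\rho\le\sqrt n$, its contribution is at most
\[
C_L\E\big[U(M_p+\rho(U)^p);U>\sqrt n\big]\le C_L(\delta M_p+\tau_p)\le C_L\eta .
\]

\smallskip\noindent\emph{The case $d=\dK$.} Now $O(t)\le1$. The event $\{|Y_-|>\sqrt n\}$ is independent of $U$ and has probability at most $C\eps$, so it contributes at most $C\eps$. Off this event, $|X(0-)|\le k:=\lceil|x_*|+n\rceil\le Cn$. Generate the residual patience times from fresh unit exponentials $E_1,E_2,\dots$. Then
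\[
B\le B':=\#\{j\le k:\ E_j\le\max\{\theta^n,\gamma^n\}U\}.
\]
Let $D'$ be $D$ with $B'$ in place of $B$. The pair $(U,D')$ is independent of $\ty_-$, and $\E_s[D'\mid U]\le C\eps(1+U)$. By \eqref{D},
\[
O(t)1_{\{|Y_-|\le\sqrt n\}}\le\int|\phi'(y)|\,1_{\{|\ty_--y|\le C_LD'\}}\,dy .
\]
By \eqref{conc}, the mean of the right side given $(U,D')$ is at most $C_LD'$. The remaining contribution to \eqref{key} is therefore at most $C_L\E_s[UD']\le C_L\eps$. \ink

Define the operators
\[
\cT\phi(y)=\int[\phi(y+z)-\phi(y)]\,\nu(dz),\qquad \cL g=\mu g+ag'+\cT g' .
\]

\begin{lemma}\label{approx}\hfill
\begin{enumerate}
\item[\rm(i)] If $|\phi|\le w$ and $[\phi]\le1$, then $|S(\phi)-a\E\phi(Y)-\E\cT\phi(Y)|\le C\eta$.
\item[\rm(ii)] If $|g|,|g'|\le w$ and $[g'],[\mu g]\le1$, then $|\E\cL g(Y)|\le C\eta$.
\end{enumerate}
\end{lemma}

\pf{Proof} By Lemma \ref{osc} and \eqref{shift}, the sum over $i$ in $S(\phi)$ equals $\E\cT\phi(Y)+\nu(\RR)\E\phi(Y)+O(\eta)$. In the last term of $S(\phi)$, replacing $|r(X)|$ by $|\alpha-\beta|$ costs $O(\eps M_p)$. By Lemma \ref{osc} that term is then $\frac12|\alpha-\beta|\E\phi(Y)+O(\eta)$. Lemma \ref{nu}(i) now gives (i), since $\delta M_{p-1}\le C\eta$ when $p>1$.

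By \eqref{small} and then Lemma \ref{osc},
\[
\E[(\mu(Y)+\zeta)g(\ty)]=\E(\mu g)(\ty)+O(\eta)=\E(\mu g)(Y)+O(\eta).
\]
Together with (i) and \eqref{bar}, this proves (ii). \ink

\subsection{Proof of Theorem \ref{exact}}

We need two facts about the diffusion model. Note that $\psi\ge ce^{-Cy^2}$ and $\psi+|\psi'|+|\psi''|\le Ce^{-cy^2}$ almost everywhere. Also $\E[\mu g+ag'](Z)=0$ whenever $g,g'$ have polynomial growth.

\begin{lemma}\label{stein}\hfill
\begin{enumerate}
\item[\rm(i)] If $[h]\le1$, the equation $ag'+\mu g=h-\E h(Z)$ has a solution with $|g|,|g'|\le Cw$ and $[g'],[\mu g]\le C$.
\item[\rm(ii)] If $|\phi|\le w$, then $|\E\phi(Z+z)-\E\phi(Z)|\le C|z|$ for $z\in\operatorname{supp}\nu$, and $|\E\cT\phi(Z)|\le C(\eps+\delta)$.
\end{enumerate}
\end{lemma}

\pf{Proof} (i) Put $\bar h=h-\E h(Z)$ and $g(y)=(a\psi(y))^{-1}\int_{-\infty}^y\bar h\psi$. This solves the equation, so $g'$ is locally absolutely continuous. By symmetry it is enough to prove the bounds on $[0,\infty)$. For $y,u\ge0$, let $k(y,u)=\psi(y+u)/\psi(y)$. Then $k_y=a^{-1}(\mu(y+u)-\mu(y))k$, and
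\[
k\le e^{-cuy-cu^2},\qquad |k_y|\le Cuk,\qquad |k_{yy}|\le C\big(u^2+|\mu'(y+u)-\mu'(y)|\big)k .
\]
We have $-ag(y)=\int_0^\infty\bar h(y+u)k\,du$ and $-ag'=H_1+H_2$, where
\[
H_1(y)=\int_0^\infty h'(y+u)\,k\,du,\qquad H_2(y)=\int_0^\infty\bar h(y+u)\,k_y\,du .
\]

Let $d=d_p$. Then $|\bar h(y)|\le C(1+y)^p$, and $\int_0^\infty u^j(1+u)^pk\,du\le C(1+y)^{-j-1}$ for $j=0,1$. So $|g|\le Cw$ and $|g'|\le Cw/(1+y)$. Hence $[\mu g]\le C$, and the equation gives $[g']\le C$.

Let $d=\dK$. Then $|\bar h|\le1$, so $g$ and $g'$ are bounded. For each $x\ge0$, the function $y\mapsto1_{\{y\le x\}}\psi(x)/\psi(y)$ on $[0,\infty)$ increases to $1$ and then drops to $0$. Integrating it against $h'(x)$ shows that $H_1$ has variation at most $2$. Since $\mu$ has at most one kink, $\int|\mu'(y+u)-\mu'(y)|\,dy\le Cu$. Integrating first in $y$, we obtain
\[
\int_0^\infty|H_2'|\,dy\le\int_0^\infty\!\!\int_0^\infty\big(|h'(y+u)||k_y|+|k_{yy}|\big)\,dy\,du\le C\int_0^\infty ue^{-cu^2}du\le C.
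\]
Thus $[g']\le C$, and the equation gives $[\mu g]\le C$.

(ii) Let $\Gamma(z)=\int\phi(y)\psi(y-z)\,dy$. The functions $\Gamma,\Gamma',\Gamma''$ are bounded uniformly in $n$ on bounded intervals, and on all of $\RR$ if $p=1$. This gives the first claim. It also gives $|\Gamma(z)-\Gamma(0)-\Gamma'(0)\sin z|\le C(1\wedge z^2)$ on $\operatorname{supp}\nu$. Integrate against $\nu$ and apply Lemma \ref{nu}(iii). \ink

\pf{Step 1 (the upper bounds)} Let $[h]\le1$, and let $g$ be given by Lemma \ref{stein}(i). By Lemma \ref{approx}(ii),
\begin{equation}\label{up1}
\E h(Y)-\E h(Z)=-\E\cT g'(Y)+O(\eta).
\end{equation}
To compare $\E\cT g'(Y)$ with $\E\cT g'(Z)$, split the integral in $\cT$ at $|z|=L\eps$. For $|z|\le L\eps$, the function $g'(\cdot+z)-g'$ has mean at most $C_L\eta$ in absolute value under both laws, by Lemmas \ref{osc} and \ref{stein}(ii). For the other $z$ we use $[g'(\cdot+z)-g']\le C$, which follows from \eqref{shift}. Thus
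\begin{equation}\label{up2}
|\E\cT g'(Y)-\E\cT g'(Z)|\le C_L\eta+C_0\,\nu(|z|>L\eps)\,d(Y,Z),
\end{equation}
where $C_0$ does not depend on $L$. By Lemma \ref{nu}(ii), we can fix $L$ so that $C_0\nu(|z|>L\eps)\le\frac12$ for all large $n$. Combine \eqref{up1}, \eqref{up2} and Lemma \ref{stein}(ii), and take the supremum over $h$:
\[
d(Y,Z)\le C(\eta+\delta)+\tfrac12d(Y,Z).
\]
Since $d(Y,Z)<\infty$, all the upper bounds follow.

\medskip
\pf{Step 2 (the lower bound $\eps+\delta$)} Let $d$ be $\dK$ or $d_1$, so that $\ell=\infty$ and $\eta=\eps$. The function $F_Y$ is constant on consecutive intervals of length $\eps$, while $\psi\ge c$ on $[-2,2]$. On each of these intervals inside $[-2,2]$, the function $|F_Y-F_Z|$ has supremum at least $c\eps$ and integral at least $c\eps^2$. Hence
\begin{equation}\label{lattice}
d(Y,Z)\ge c\eps .
\end{equation}

Let $\hat\psi(\omega)=\E e^{\mathrm i\omega Z}$. Since $\E|Z|\le C$, there is $\omega_0>0$, independent of $n$, with $|\hat\psi|\ge\frac12$ on $[0,\omega_0]$. Fix a smooth probability density $\chi$ supported in $[\omega_0/2,\omega_0]$, and put
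\[
g(y)=\int\frac{\chi(\omega)e^{\mathrm i\omega y}}{\mathrm i\omega\hat\psi(\omega)}\,d\omega,\qquad\text{so that}\qquad
\E g'(Z+z)=\int\chi(\omega)e^{\mathrm i\omega z}\,d\omega=:\Gamma(z).
\]
Each derivative of $\hat\psi$ is bounded uniformly in $n$. So integration by parts gives $|g|+|g'|+|g''|\le C(1+|y|)^{-3}$. Lemma \ref{approx}(ii) therefore applies to constant multiples of the real and imaginary parts of $g$, and $[\cL g]\le C$. It follows that
\begin{equation}\label{low}
\Big|\int(\Gamma(z)-1)\,\nu(dz)\Big|=|\E\cL g(Z)|\le|\E\cL g(Y)|+Cd(Y,Z)\le Cd(Y,Z),
\end{equation}
where the last step uses \eqref{lattice}.

The function $\Gamma$ does not depend on $n$. Now $1-\operatorname{Re}\Gamma(z)$ is positive for $z\ne0$, is of order $z^2$ at zero, and tends to $1$ at infinity. So it is at least $c(1\wedge z^2)$, and the real part of \eqref{low} gives $A_2\le Cd(Y,Z)$. Next, $\operatorname{Im}\Gamma(z)=\bar\omega\sin z+O(1\wedge z^2)$ with $\bar\omega=\int\omega\chi(\omega)\,d\omega>0$. So the imaginary part gives $|A_1|\le Cd(Y,Z)$. By Lemma \ref{nu}(iv) and \eqref{lattice},
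\[
d(Y,Z)\ge c(\eps+\delta).
\]
Since $d_p\ge d_1$, and $\tau_p\le\delta$ for $p\le2$, only the bound $d_p\ge c\tau_p$ for $p>2$ remains.

\medskip
\pf{Step 3 (the lower bound $\tau_p$)} Let $p>2$, so that $\ell=\sqrt n$. Put $g(y)=(1+(y^+)^2)^{(p-1)/2}$. We estimate $\E[\zeta g(\ty)]$ from above and from below.

We have $|g'|,|g''|\le C(1+|y|)^{p-2}$. So Lemma \ref{approx}(i) applies to a constant multiple of $g'$ with the distance $d_{p-1}$, for which $\ell$ is the same. Also $|\mu(Y)||g(\ty)-g(Y)|\le C|Y-\ty|w(Y)$. By \eqref{bar} and \eqref{small},
\[
\E[\zeta g(\ty)]=-\E\cL g(Y)+O(\eps+\delta+\tau_{p-1}+\eps\tau_p).
\]
Now $|(\cL g)'|\le Cw$, and $|\E\cL g(Z)|\le C(\eps+\delta)$ by Lemma \ref{stein}(ii). With Step 2, this gives
\begin{equation}\label{zup}
\E[\zeta g(\ty)]\le C\big(d_p(Y,Z)+\tau_{p-1}+\eps\tau_p\big).
\end{equation}
On the other hand, $g(\ty)$ is comparable to $(1+Y^+)^{p-1}$. So \eqref{zeta} gives
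\begin{equation}\label{zlow}
\E[\zeta g(\ty)]\ge cP_b-CP_s-C\delta M_p,\qquad P_i=\sqrt n\,\E[(1+Y^+)^{p-1};R_i>\ell].
\end{equation}

We first bound $P_s$. Under $\PP_s$, let $Y^\flat$ be the scaled queue with all sellers after time $0$ removed. Given $U$, on $\{t<U\}$ the variable $Y(t)$ has the law of $Y^\flat(t)$. Letting the two queues renege together whenever they are equal shows that $Y^\flat(t)$ is stochastically smaller than $Y(t)$. By inversion and \eqref{palmmom},
\begin{equation}\label{Ps}
P_s=\alpha\sqrt n\int_0^\infty\PP(U>t+\ell)\,\E_s(1+Y^\flat(t)^+)^{p-1}dt\le C\sqrt n\,\E(U-\ell)^+M_p\le C\delta M_p .
\end{equation}

We next bound $P_b$. Under $\PP_b$, let $Y^\sharp$ be the scaled queue with all buyers after time $0$ removed. The sellers are stationary under $\PP_b$, so the mean number arriving in $(0,t]$ is $\alpha t$. Using $r(X)=\alpha-\beta-\eps\mu(Y)$, we get
\[
\E_bY^\sharp(t)=\E_bY(0)+\eps\beta t+\frac1n\int_0^t\E_b\,\mu(Y^\sharp(u))\,du .
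\]
Put $I(T)=\int_0^T\E_b[Y^\sharp(t)^+]\,dt$. Since $\mu(y)\ge-Cy^+$ and $\E_b|Y(0)|\le C$, we have $I'(t)\ge\eps\beta t-C-CI(T)/n$ for $t\le T$. Integrating over $[0,T]$ yields
\[
(1+CT/n)\,I(T)/T\ge\eps\beta T/2-C,\qquad\text{and hence}\qquad 1+I(T)/T\ge c\rho(T).
\]
By Jensen's inequality, $\int_0^T\E_b(1+Y^\sharp(t)^+)^{p-1}dt\ge cT\rho(T)^{p-1}$. Use this in the inversion formula with $T=V-\ell$, which is at least $V/2$ on $\{V>2\ell\}$:
\begin{equation}\label{Pb}
P_b\ge c\sqrt n\,\E[V\rho(V)^{p-1};V>2\ell]\ge c\sqrt n\,\E[V\rho(V)^{p-1};V>\ell]-C\delta .
\end{equation}

Combine \eqref{zup}--\eqref{Pb}, add the same inequality with sellers and buyers exchanged, and use $M_p\le C(1+\tau_p)$ and Step 2. The result is
\[
\tau_p\le C\big(d_p(Y,Z)+\tau_{p-1}+(\eps+\delta)\tau_p\big).
\]
For any $\xi>0$ we have $\rho^{p-2}\le\xi\rho^{p-1}+C_\xi$, so $\tau_{p-1}\le\xi\tau_p+C_\xi\delta$. Choose $\xi$ small and then $n$ large. Since $\tau_p$ is finite, we conclude that $\tau_p\le Cd_p(Y,Z)$. \ink

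\subsection{Proofs of the remaining results}

\pf{Proof of Corollary \ref{rates}} We have $\delta\ge nG(\sqrt n)$, and $G$ is monotone. So the tail conditions in (i) and (ii) are necessary. Conversely, let $G(t)=O(t^{-2-\lambda})$ with $0<\lambda\le1$. Integration by parts shows that the first two terms of \eqref{delta} are $O(n^{-\lambda/2})$, and that the third is too if $\lambda<1$. If $\lambda=1$, the third term is $O(n^{-1/2})$ exactly when the difference in (ii) is bounded along $t=\sqrt n$. This is equivalent to boundedness for all $t$, since $\E[U^3;t<U\le2t]\le8t^3G(t)\le C$, and likewise for $V$. Theorem \ref{exact} now gives (i) and (ii).

For (iii), choose integers $2\le n_1<n_2<\cdots$ with $s_n\le4^{-k}$ for $n\ge n_k$. Put mass $2^{-k}/n_{k+1}$ at $\sqrt{n_{k+1}}$ for each $k\ge1$, and the remaining mass at $1$. This law has positive variance and second moment at most $2$. For $n_k\le n<n_{k+1}$ we have $\delta\ge\E[U^2;U>\sqrt n]\ge2^{-k}\ge2^ks_n$. \ink

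\pf{Proof of Theorem \ref{moments}} If $\tau_p\to0$, then $d_p(Y,Z)\to0$, and so the difference of the moments tends to zero. This proves (i) and one implication in (ii). Lemma \ref{apriori} and Theorem \ref{exact} give $M_p\le C(1+\tau_p)$ and $\tau_p\le Cd_p(Y,Z)\le CM_p$, which is the first claim of (ii).

Suppose now that $\E|Y|^p-\E|Z|^p\to0$ along a subsequence, and fix $L\ge1$. Since $\dK(Y,Z)\to0$, we have $\E(|Y|\wedge L)^p-\E(|Z|\wedge L)^p\to0$. Hence $\E(|Y|^p-L^p)^+=\E(|Z|^p-L^p)^++o(1)$ along the subsequence. Moreover,
\[
d_p(Y,Z)\le C_L\,\dK(Y,Z)+C\,\E(|Y|^p-L^p)^++C\,\E(|Z|^p-L^p)^+ .
\]
Let $n\to\infty$ and then $L\to\infty$, using the uniform Gaussian tails of $Z$. This gives $d_p(Y,Z)\to0$, and hence $\tau_p\to0$.

For (iii), let $G(t)=\PP(u>t)+\PP(v>t)$. Restricting \eqref{tau} to interarrival times above $n$ gives $\tau_p\ge n^{1+p/2}G(Cn)$, so the tail conditions are necessary. Conversely, let $G(t)=o(t^{-1-p/2})$. Then $\E[U;U>n]=o(n^{-p/2})$ and, because $p>2$, $\E[U^p;U\le n]=o(n^{p/2-1})$. The same holds for $V$, so $\tau_p\to0$. The argument with $O$ in place of $o$ is identical. \ink

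\pf{Proof of Theorem \ref{levy}} The drift in \eqref{jump} is Lipschitz. Two solutions driven by the same noise approach each other at rate $e^{-ct}$, and the generator maps $y^2$ to $2y\mu(y)+2a\le C-cy^2$. So the transition semigroup is a strict contraction in the quadratic Wasserstein distance. There is therefore a unique stationary law, and $\E Z_\circ^2\le C$.

Let $d$ be $\dK$ or $d_1$, so that $\ell=\infty$. By Lemma \ref{nu}(i), the generator of \eqref{jump} is $f\mapsto\cL f'$. It\^o's formula gives $\E\cL g(Z_\circ)=0$ for $g\in C^1$ with $g,g'$ bounded. The test function used for \eqref{conc} then gives $\PP(|Z_\circ-y|\le x)\le Cx$ for $x\ge\eps$. Thus, for both distances,
\[
\E|\phi(Z_\circ+z)-\phi(Z_\circ)|\le CL\eps\qquad\text{if }[\phi]\le1,\ |z|\le L\eps,\ L\ge1 .
\]
It follows that \eqref{up2} holds with $Z_\circ$ in place of $Z$. For $h$ and $g$ as in Lemma \ref{stein}(i), Lemma \ref{approx}(ii) gives
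\[
\E h(Y)-\E h(Z_\circ)=\E\cT g'(Z_\circ)-\E\cT g'(Y)+O(\eps).
\]
With $L$ chosen as in Step 1, we obtain $d(Y,Z_\circ)\le C\eps+\frac12d(Y,Z_\circ)$. The distance is finite, so the theorem follows. \ink

\end{document}
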